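# THE SPARSITY OF BAYESIAN LEARNING WITH COMPLEX OR MULTIPLE TARGET VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse Bayesian learning is used for basis selection because, given one real target vector of length $N$, a local maximum of the evidence needs at most $N$ dictionary columns. We determine what replaces this count when the data are complex or consist of $L$ vectors. For $L\le N$, the worst case is exactly $NL-L(L-1)/2$ columns for real data and $2NL-L^2$ for complex data. In particular, one complex vector can require $2N-1$ columns. For random dictionaries and noisy data, the critical scale is instead $N\sqrt L$. We compute the limiting fraction of retained columns up to this scale, including when $L\ll N$ and the sample covariance is singular. The same analysis gives a sharp threshold for noise estimation. With $M$ real columns, the learned noise variance is asymptotically $1-M/(N\sqrt{\pi L})$ times the true one until this factor vanishes, and it is exactly zero afterwards.

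## 1. INTRODUCTION

Many problems in array processing, neuroimaging and communications call for a few columns of an overcomplete dictionary that explain several observations at once. The usual model is

$$T=\Phi X+\mathcal E, \tag{1}$$

where $\Phi\in\mathbb F^{N\times M}$ has columns $\phi_i$, the matrix $T\in\mathbb F^{N\times L}$ holds $L$ target vectors, $\mathcal E$ is noise, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A representation is sparse when most rows of $X$ vanish.

Sparse Bayesian learning (SBL) [1] assigns a variance to each row and chooses these variances by maximizing the evidence. Wipf and Rao [2, 3] justified its use for basis selection by showing that, for one real target, a local maximum needs at most $N$ columns. This holds for all data and all noise levels, even when the noise variance is frozen near zero on noisy targets, as in the second experiment of [2]. However, SBL is now routinely applied to complex data and to many targets [4, 5, 6], where this guarantee does not apply. How many columns does the evidence keep then?

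Earlier work gives partial answers. For real data, the argument of [2] extends to the upper bound $N\,\mathrm{rank}(T)$ [7]. With many targets, more than $N$ generating columns can be identified [6, 8], but these results do not count the spurious columns that survive. The likelihood is concave where the model covariance is below twice the sample covariance [9], a region that is empty when $L<N$. More recently, Xiao and Slock [10] derived large-system equations for one target. These are necessary conditions, obtained under regularity assumptions on a chosen branch of stationary points.

In this paper, we find the exact worst-case count for every $N$ and $L$ over both fields. We then turn to random dictionaries with a growing number of targets, and find the typical count and the learned noise variance. These limits hold at the global maximum and at all stationary points of comparable evidence, with no regularity assumption on those points. We begin by fixing the cost function.

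## 2. SPARSE BAYESIAN LEARNING

Put $\beta=1$ for $\mathbb R$ and $\beta=2$ for $\mathbb C$. Complex Gaussians are circular, and Hermitian means symmetric over $\mathbb R$. Hermitian matrices form a real inner product space. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.1. The Evidence

SBL models the entries of row $i$ of $X$ as independent centered Gaussians of variance $\gamma_i\ge0$, and the noise as white with variance $\sigma^2\geq0$. Up to a constant, the log evidence $\log p(T|\Sigma)$ equals $-\frac{\beta L}{2}\mathcal C(\Sigma)$, where

$$\mathcal C(\Sigma)=\log|\Sigma|+\mathrm{tr}(\Sigma^{-1}R),\qquad \Sigma=\sigma^2I+\sum_i\gamma_i\phi_i\phi_i^*,\qquad R=\frac1LTT^*. \tag{2}$$

Only invertible $\Sigma$ are admitted. The variance $\sigma^2$ is either fixed or learned together with $\gamma$. Column $i$ is *active* if $\gamma_i>0$, and $K$ denotes the number of active columns.

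### 2.2. Stationary Points

The negative gradient of $\mathcal C$ is $G=\Sigma^{-1}R\Sigma^{-1}-\Sigma^{-1}$. We call a point *stationary* if, for every $i$,

$$\phi_i^*G\phi_i\le0,\quad\text{with equality when }\gamma_i>0. \tag{3}$$

If $\sigma^2$ is learned, we also require $\mathrm{tr}\,G\le0$, with equality when $\sigma^2>0$. Every local maximum of the evidence is stationary.

## 3. WORST-CASE SPARSITY OF LOCAL MAXIMA

In this section $\sigma^2$ is fixed. Let $r=\min(N,L)$ and

$$d=\begin{cases}Nr-r(r-1)/2,&\mathbb F=\mathbb R,\\ 2Nr-r^2,&\mathbb F=\mathbb C.\end{cases} \tag{4}$$

This is the codimension of the Hermitian matrices that annihilate a given $r$-dimensional subspace. Two lemmas are needed. The first is the argument of [2] with the dependent constraints removed. The second shows that no further saving is possible.

**Lemma 1:** At a local maximum of the evidence, the active matrices $\phi_i\phi_i^*$ span a space of dimension at most $d$.

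*Proof:* Suppose that $D$ lies in this span and $D\Sigma^{-1}T=0$. For small real $x$, the matrix $\Sigma+xD$ is feasible and $(\Sigma+xD)^{-1}T=\Sigma^{-1}T$. The trace term in (2) is therefore constant in $x$. The other term has second derivative $-\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F^2$ at zero, so local optimality forces $D=0$. Thus the span meets a subspace of codimension at most $d$ only at zero. ∎

Now suppose that $r<N$, and put $\rho=N/r$. By the Schur–Horn theorem, there is a real orthogonal projection $\Pi$ of rank $r$ whose diagonal entries all equal $1/\rho$. Write $\Pi^\perp=I-\Pi$. For $R=\rho\Pi$, the Hessian of $\mathcal C$ at $\Sigma=I$ is the quadratic form

$$\mathcal H(D)=2\rho\|\Pi D\|_F^2-\|D\|_F^2. \tag{5}$$

Let $\mathcal S$ be the space of Hermitian $Y$ with $\Pi^\perp Y\Pi^\perp=0$. It has dimension $d$ and is the tangent space at $R$ to the positive semidefinite matrices of rank $r$. Let $\mathcal S_0$ consist of its elements with zero diagonal, and let $\mathcal V$ be the sum of $\mathcal S_0$ and the real diagonal matrices.

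**Lemma 2:** The space $\mathcal V$ has dimension $d$, and $\mathcal H$ is positive definite on it. Moreover, $\mathcal S_0$ is spanned by matrices $e_jv^*+ve_j^*$ with $\Pi v=v$ and $\mathrm{Re}\,v_j=0$.

*Proof:* For real diagonal $\Lambda$, the matrix $\Lambda\Pi+\Pi\Lambda\in\mathcal S$ has diagonal $2\Lambda/\rho$. Hence $\dim\mathcal S_0=d-N$ and $\dim\mathcal V=d$. Each $Y\in\mathcal S$ can be written as $V+V^*$ with $\Pi V=V$. Splitting $V$ into columns gives the spanning statement.

Let $D=\Lambda+Y$ with $Y\in\mathcal S_0$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal S$. The matrix $Y$ is orthogonal to $\Lambda$, and hence to $\mathcal P\Lambda$. Expanding in blocks relative to $\Pi$ gives

$$2\|\Pi D\|_F^2=\|\mathcal P\Lambda\|_F^2+\|Y\|_F^2+\|\Pi D\Pi\|_F^2,\qquad \|\mathcal P\Lambda\|_F^2=\rho^{-1}\|\Lambda\|_F^2+\|\Pi\Lambda\Pi^\perp\|_F^2.$$

Since $\|D\|_F^2=\|\Lambda\|_F^2+\|Y\|_F^2$, we obtain

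$$\mathcal H(D)=(\rho-1)\|Y\|_F^2+\rho\|\Pi\Lambda\Pi^\perp\|_F^2+\rho\|\Pi D\Pi\|_F^2. \tag{6}$$

If this vanishes, then $Y=0$ and $\Pi\Lambda=0$, so $\Lambda=0$. ∎

**Theorem 1:** Fix $N$, $L$, $\mathbb F$ and $\sigma^2\ge0$. Every strict local maximum of the evidence has $K\le d$, and every local maximum shares its $\Sigma$ with a point having $K\le d$. Conversely, on a nonempty open set of pairs $(\Phi,T)$ with $M=d$, there is a strict local maximum with $K=d$. When $\sigma^2>0$, it is the unique global maximum.

*Proof:* At a strict local maximum, the active $\phi_i\phi_i^*$ are linearly independent. Both upper bounds now follow from Lemma 1 and Carathéodory's theorem for cones.

If $r=N$, choose the $\phi_i\phi_i^*$ to be a basis of the Hermitian matrices, and take $R$ near $\sigma^2I+\sum_i\phi_i\phi_i^*$. The unique minimizer of $\mathcal C$ is $\Sigma=R$, which proves the converse in this case.

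Let $r<N$. By rescaling $T$ we may assume that $\sigma^2<1$. Start with $R=\rho\Pi$, and choose a basis of $\mathcal S_0$ as in Lemma 2, normalized by $\|v\|^2=1/\rho$. The dictionary consists of $e_1,\dots,e_N$ and, for each basis element, the column

$$\phi=\Pi^\perp e_j+(\cos\theta)\,\Pi e_j+(\sin\theta)\,v. \tag{7}$$

Let $\mathcal V_\theta$ be the span of the $d$ matrices $\phi_i\phi_i^*$. Each column satisfies $\phi_i^*R\phi_i=\|\phi_i\|^2=1$, so $I$ is a critical point of $\mathcal C$ on $\mathcal V_\theta$. Also, $(\phi\phi^*-e_je_j^*)/\theta\to e_jv^*+ve_j^*$ as $\theta\to0$, so $\mathcal V_\theta\to\mathcal V$. By Lemma 2, for all small $\theta>0$, the Hessian along $\mathcal V_\theta$ is positive definite on a fixed neighborhood of $I$.

If $\sigma^2>0$, the set of $\gamma$ with $\mathcal C(\Sigma)\le\mathcal C(I)$ is bounded uniformly in $\theta$. As $\theta\to0$, every limit of the corresponding matrices $\Sigma$ is therefore diagonal. On diagonal matrices, $\mathcal C=\sum_j(\log\Sigma_{jj}+1/\Sigma_{jj})$, whose only minimizer is $I$. These sublevel sets thus shrink to $I$, and local strict convexity makes $I$ the unique global minimizer for small $\theta$. Fix such a $\theta$.

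It remains to activate the columns (7). Criticality on $\mathcal V_\theta$ means that the projection of $G$ onto $\mathcal V_\theta$ vanishes. At $\Sigma=I$, the derivative of this equation in $R$, along matrices of rank $r$, is the projection $\mathcal S\to\mathcal V_\theta$. It is invertible: both spaces have dimension $d$, and $\mathcal V_\theta\cap\mathcal S^\perp=\{0\}$ because (5) is negative definite on $\mathcal S^\perp$.

By the implicit function theorem, every $\Sigma\in\mathcal V_\theta$ near $I$ is critical for some nearby $R$ of rank $r$. Choose $\Sigma$ with weights $1-\sigma^2$ on the $e_j$ and small positive weights on the columns (7). The positive Hessian persists, as does unique global optimality when $\sigma^2>0$, by compactness. A nondegenerate interior minimum with these properties also survives small changes of $(\Phi,T)$. ∎

For $N\ge2$, the count $d$ equals $N$ only for one real target.

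The complex count $2N-1$ is already attained by a uniform linear array. Take $\Phi_{nm}=N^{-1/2}e^{2\pi \mathrm{i}\,nm/(2N-1)}$ with $M=2N-1$, the target $\sqrt N e_1$, and $0\le\sigma^2<1$. Then $\Sigma$ is Toeplitz. If $p_n$ is the variance of coordinate $n$ given the later coordinates, it follows that $p_1\le\dots\le p_N$. Hence

$$\mathcal C=\sum_n\log p_n+N/p_1\ \ge\ N(\log p_1+1/p_1)\ \ge\ N,$$

with equality only at $\Sigma=I$. Fourier inversion then gives $\gamma_m=(1-\sigma^2)N/(2N-1)$ for every $m$.

## 4. RESULTS FOR RANDOM DICTIONARIES

### 4.1. Setting

As in the first experiment of [2], let the columns $\phi_i$ be independent and uniform on the unit sphere. Given $\Phi$, let the targets be independent centered Gaussians with covariance

$$\Sigma_0=I+\sum_i\gamma_i^0\phi_i\phi_i^*.$$

Thus the true noise variance is one. The vector $\gamma^0$ is deterministic and has $k$ nonzero entries. For a fixed $\epsilon>0$, we let $N\to\infty$ with

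$$N^\epsilon\le L\le N^{1/\epsilon},\quad N\le M\le\min\{N^{2-\epsilon},\,N\sqrt L/\epsilon\},\quad k\le N^{1-\epsilon},\quad 0\le\gamma_i^0\le1/\epsilon. \tag{8}$$

We call $(\gamma,\sigma^2)$ *competitive* if

$$\log p(T|\Sigma)\ge\log p(T|\Sigma_0)-M\log N. \tag{9}$$

Write $R=\Sigma_0^{1/2}W\Sigma_0^{1/2}$, where $W$ is the sample covariance of $L$ standard Gaussian vectors and is independent of $\Phi$. Put

$$\kappa=\frac MN,\qquad\eta=\frac ML,\qquad s=\sqrt{\frac2{\beta L}},\qquad\omega=\sqrt{\frac\kappa L}+\sqrt{\frac\kappa N}+\sqrt{\frac kN}.$$

By (8), $\omega=O(N^{-\epsilon/4})$. The notation $a\lesssim b$ means $a\le b\log^{O(1)}N$, and "with high probability" means with probability tending to one. Finally, define

$$\mathcal A(c)=\sum_ic_i(\phi_i\phi_i^*-I/N).$$

The *test matrices* are $I$ and the matrices $\mathcal A(c)$ with $c\in\{\pm1\}^M$.

### 4.2. Linearizing the Stationarity Conditions

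For $L\ll N$, the matrix $W-I$ has large norm, so $G$ cannot be linearized in operator norm. We instead linearize its inner products with the test matrices, which is enough to count the active columns. This takes three lemmas. Near-isometries like part (a) below also underlie [6, 8].

**Lemma 3:** With high probability, the following hold.

(a) For all real $c,y$, we have $|\mathrm{tr}(\mathcal A(c)\mathcal A(y))-c^Ty|\lesssim\sqrt{\kappa/N}\,\|c\|\|y\|$.

(b) $\|\Sigma_0\|\le\Theta$ for a constant $\Theta$, $\|\mathcal A(\mathbf 1)\|=O(\sqrt\kappa)$, and every submatrix of at most $N$ columns has squared norm $O(\log N)$.

(c) Every test matrix is a sum $C_1+C_2$ of Hermitian matrices, depending only on $\Phi$, with $\|C_1\|=O(\sqrt\kappa)$, $\|C_2\|_F=O(\kappa)$ and $\|C_2\|_*=O(\kappa^{3/2})$.

(d) Let $\tau$ be any prescribed negative power of $\log N$. For every unit vector $v$, the set $I_v=\{i:N|v^*\phi_i|^2\le\tau^2\}$ has $O(\tau M+N\log N)$ elements.

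(e) Any $N$ columns have least singular value at least $e^{-N^2}$. The first target is at distance at least $e^{-N^2}$ from the span of any $N-1$ columns.

*Proof:* (a) We use [11, Theorem 5.62]. If $a_1,\dots,a_M$ are independent isotropic vectors of norm $\sqrt n$ in $\mathbb R^n$, with $n\ge M$, their Gram matrix divided by $n$ has expected operator distance $O(\sqrt{m\log M/n})$ from $I$. Here $m=n^{-1}\mathbb E\max_i\sum_{j\ne i}\langle a_i,a_j\rangle^2$.

The matrices $\phi_i\phi_i^*-I/N$ have squared Frobenius norm $1-1/N$. After rescaling, they are isotropic in the traceless Hermitian matrices, a space of dimension $n\asymp N^2$, because $\mathbb E(\phi_i^*F\phi_i)^2=2\|F\|_F^2/(N(\beta N+2))$ for traceless $F$. Since $\mathbb E\max_{i\ne j}|\phi_i^*\phi_j|^4\lesssim N^{-2}$, we have $m\lesssim M$. Markov's inequality gives (a).

(b) For a fixed set $S$ and $x\ge N$, Bernstein's inequality on a net of the sphere gives

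$$\|\mathcal A(\mathbf 1_S)\|=O\big((\sqrt{|S|x}+x)/N\big) \tag{10}$$

with probability at least $1-2e^{-x}$, as in [11, Theorem 5.39]. Take $x=N$ for the first two claims. For the third, take $x=3N\log N$ and a union bound.

(c) The identity needs no splitting. Fix a sign vector $c$. By (10), the set of dictionaries $\Phi'$ with $\|\Phi'\|=O(\sqrt\kappa)$ and $\|\mathcal A'(c)\|=O(\sqrt\kappa)$ has probability at least $1/2$. On a product of unit spheres in $\mathbb F^N$, the Euclidean distance to such a set exceeds $x$ with probability at most $2e^{-c_0Nx^2}$, for an absolute $c_0>0$ [12]. Except with probability $2e^{-M}$, therefore, some such $\Phi'$ has $\|\Phi-\Phi'\|_F=O(\sqrt\kappa)$. A union bound covers all $2^M$ sign vectors.

Since $\|\Phi\|=O(\sqrt\kappa)$ by (b), we get $\|\mathcal A(c)-\mathcal A'(c)\|_F=O(\kappa)$. Let $C_2$ be the spectral part of this difference on eigenvalues of modulus above $\sqrt\kappa$, and let $C_1=\mathcal A(c)-C_2$. Then $\|C_2\|_*\le\|C_2\|_F^2/\sqrt\kappa$, and all three bounds follow.

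(d) For fixed $v$, we have $\mathbb P(N|v^*\phi_i|^2\le4\tau^2)=O(\tau)$. Apply Chernoff's bound on a $(\tau/\sqrt N)$-net, which has $e^{O(N\log N)}$ points.

(e) A column or a target lies within distance $x$ of a hyperplane spanned by other columns with probability $O(\sqrt N x)$. The least singular value of $N$ columns is at least $N^{-1/2}$ times the least distance from one of them to the span of the others. There are $e^{O(N\log N)}$ choices, so a union bound suffices. ∎

Given $(\gamma,\sigma^2)$, define

$$\gamma_i'=\min\{\gamma_i,\gamma_i^0+2\Theta\},\qquad y=\gamma'-\gamma^0,\qquad J=\{i:\gamma_i'<\gamma_i\}.$$

Let $\Sigma'$ be the covariance formed from $(\gamma',\sigma^2)$, and put $D=\Sigma'-\Sigma_0$. The traceless part of $D$ is $\mathcal A(y)$.

**Lemma 4:** With high probability, the competitive points form a compact set, and all of them satisfy

$$\|y\|^2+\|D\|_F^2+|J|\lesssim\eta,\qquad\|\Sigma'\|+\|\Sigma'^{-1}\|\lesssim1. \tag{11}$$

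*Proof:* *A finite net.* Let $h$ be the larger of $\sigma^2$ and the $N$th largest $\gamma_i$. Lemma 3(e) gives $\lambda_{\min}(\Sigma)\ge he^{-2N^2}$. A unit vector $v$ orthogonal to the $N-1$ columns of largest weight has $v^*\Sigma v\le(M+1)h$. Using the first target $t_1$, we obtain

$$\mathrm{tr}(\Sigma^{-1}R)\ge\frac{|v^*t_1|^2}{L\,v^*\Sigma v}\ge\frac{e^{-5N^2}}{\lambda_{\min}(\Sigma)}.$$

Competitive points have $\mathcal C(\Sigma)\le O(N)$. This forces $\lambda_{\min}(\Sigma)\ge e^{-6N^2}$, and then $\|\Sigma\|\le e^{N^4}$. Compactness follows.

Round $\sigma^2$ and each $\gamma_i$ upward to a geometric grid that starts at $e^{-N^4}$ and has ratio $1+N^{-p}$, where $p$ is a large constant. The rounded covariance satisfies

$$\Sigma\preceq\tilde\Sigma\preceq(1+2N^{-p})\Sigma. \tag{12}$$

It belongs to a set $\mathcal N$ of $e^{O(M\log N)}$ matrices depending only on $\Phi$.

*The bulk of the spectrum.* We apply the Hellinger argument for maximum likelihood [13]. Let $\nu_j$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$, and put $H(\Sigma)=\sum_j\log\frac{1+\nu_j}{2\sqrt{\nu_j}}$. Conditionally on $\Phi$, a Gaussian integral gives

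$$\mathbb E\sqrt{p(T|\Sigma)/p(T|\Sigma_0)}=e^{-\beta LH(\Sigma)/2}$$

for each fixed $\Sigma$. Apply Markov's inequality and a union bound over $\mathcal N$. By (12), rounding lowers the log evidence by at most one and changes $H$ by at most $\eta$. Hence every competitive point has $H(\Sigma)=O(\eta\log N)$, and so

$$\sum_j\min\{|\nu_j-1|,1\}^2\lesssim\eta. \tag{13}$$

*The largest eigenvalue.* Put $m=\mathrm{tr}\,\Sigma'/N$. The entries of $\gamma'$ are bounded, so Lemma 3(a) gives $\|\Sigma'-mI\|_F^2=O(mN)$. At least half the eigenvalues of $\Sigma'$ thus exceed $m-O(\sqrt m)$. By (13) and $\Sigma'\preceq\Sigma$, all but $o(N)$ of them are at most $2\Theta$. Therefore $m=O(1)$. A constant multiple of $\gamma'$ is then a convex combination of indicators of sets of size at most $N$. Lemma 3(b) yields $\|\Sigma'\|=O(\log N)$.

*The Frobenius error.* Let $\nu_j'$ be the eigenvalues of $\Sigma_0^{-1}\Sigma'$. With both lists in decreasing order, interlacing gives $\nu_{j+|J|}\le\nu_j'\le\nu_j$. Together with (13) and the bound on $\|\Sigma'\|$, this shows that $\sum_j(\nu_j'-1)^2\le|J|+\xi$ for some $\xi\lesssim\eta$. Since $\|y\|^2\ge4\Theta^2|J|$, Lemma 3(a) gives

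$$\tfrac12\|y\|^2\le\|D\|_F^2\le\Theta^2(|J|+\xi)\le\tfrac14\|y\|^2+\Theta^2\xi.$$

This proves the first part of (11).

*The smallest eigenvalue.* If $\sigma^2\ge1/3$, there is nothing to prove. Otherwise $\sum_iy_i=N(1-\sigma^2)+\mathrm{tr}\,D\ge N/2$, because $|\mathrm{tr}\,D|\lesssim\sqrt{N\eta}\le\omega N$. For any unit vector $v$, Lemma 3(d) and (8) give

$$\sum_{i\in I_v}|y_i|\le\sqrt{|I_v|}\,\|y\|\lesssim N(\sqrt\tau+\omega).$$

Choose $\tau$ to be a negative power of $\log N$ that makes this sum at most $N/4$. Then $v^*\Sigma'v\ge(\tau^2/N)\sum_{i\notin I_v}y_i\ge\tau^2/4$. ∎

**Lemma 5:** With high probability, every competitive point and every test matrix $C$ satisfy

$$\big|\mathrm{tr}\,C\big(G+D-(W-I)\big)\big|\lesssim\sqrt\kappa\,\eta+\kappa\sqrt\eta+\sqrt{k\kappa\eta}=\omega M/\sqrt L. \tag{14}$$

*Proof:* Put $E=\Sigma^{-1}-\Sigma_0^{-1}$ and $B=\Sigma^{-1}\Sigma_0^{1/2}$. The matrix $\Sigma^{-1}-\Sigma'^{-1}$ has rank at most $|J|$, and $\Sigma_0-I$ has rank at most $k$. Lemma 4 therefore gives

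$$\|E\|+\|B\|\lesssim1,\qquad\|E\|_F\lesssim\sqrt\eta,\qquad\|B-I\|_F\lesssim\sqrt{\eta+k}.$$

Direct expansion gives $G=B(W-I)B^*+E+E\Sigma_0E$. By the resolvent identity,

$$G=B(W-I)B^*-\Sigma_0^{-1}D\Sigma_0^{-1}+Z, \tag{15}$$

where

$$Z=E\Sigma_0E+(\Sigma^{-1}-\Sigma'^{-1})+\Sigma_0^{-1}D\Sigma'^{-1}D\Sigma_0^{-1}.$$

We pair the three terms of (15), in reverse order, with $C=C_1+C_2$ from Lemma 3(c).

First, $\|Z\|_*\lesssim\eta$ and $\|Z\|\lesssim1$, so $\|Z\|_F\lesssim\sqrt\eta$. Hence

$$|\mathrm{tr}\,CZ|\le\|C_1\|\|Z\|_*+\|C_2\|_F\|Z\|_F\lesssim\sqrt\kappa\,\eta+\kappa\sqrt\eta.$$

Second, $\|\Sigma_0^{-1}C\Sigma_0^{-1}-C\|_F=O(\sqrt{k\kappa}+\kappa)$. Replacing $\Sigma_0^{-1}D\Sigma_0^{-1}$ by $D$ thus changes the pairing by an amount $\lesssim\sqrt{k\kappa\eta}+\kappa\sqrt\eta$.

Third, we must bound $\mathrm{tr}\,F_j(W-I)$ for $F_j=B^*C_jB-C_j$. With high probability, $\|W-I\|=O(N/L+\sqrt{N/L})$ [11]. Since $\|F_2\|_*\lesssim\kappa^{3/2}$ and $N/L=\eta/\kappa$,

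$$|\mathrm{tr}\,F_2(W-I)|\lesssim\sqrt\kappa\,\eta+\kappa\sqrt\eta.$$

For a fixed Hermitian $F$, Bernstein's inequality gives

$$|\mathrm{tr}\,F(W-I)|=O\big(\|F\|_F\sqrt{x/L}+\|F\|x/L\big)$$

with probability at least $1-2e^{-x}$. Condition on $\Phi$ and take $x$ to be a large multiple of $M\log N$. This bound then holds for the matrices $F_1$ formed from every test matrix and every point of $\mathcal N$. By (11) and (12), rounding a competitive point changes $B$ by an amount $\lesssim N^{-p}$, which is negligible for large $p$. Finally, $\|F_1\|\lesssim\sqrt\kappa$ and $\|F_1\|_F\lesssim\sqrt{\kappa(\eta+k)}$, so

$$|\mathrm{tr}\,F_1(W-I)|\lesssim\sqrt\kappa\,\eta+\sqrt{k\kappa\eta}.$$

Adding the estimates proves (14). ∎

### 4.3. The Number of Active Columns

Let $Q(u)$ be the standard normal upper tail probability, and put $\Psi(u)=\int_u^\infty Q(x)\,dx$. Note that $\Psi(0)=1/\sqrt{2\pi}$.

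**Theorem 2:** Assume (8). In each case below, with high probability, a global maximum exists and every global maximum is competitive. The stated limits hold in probability, uniformly over all competitive stationary points.

(i) *Fixed noise variance.* Let $\sigma^2=\sigma_N^2\in[0,1]$, and suppose that $(1-\sigma^2)/(\kappa s)\to b<\infty$ and $N/M\to\delta$. Then

$$K/M\to Q(u),\qquad\text{where }\ \Psi(u)=b+\delta u. \tag{16}$$

If $b=\delta=0$, we take $u=+\infty$.

(ii) *Learned noise variance.* Suppose that $M/(N\sqrt{\pi\beta L})\to\alpha$. If $0\le\alpha<1$, then

$$K/M\to\frac12,\qquad1-\sigma^2=(1+o(1))\,\frac{M}{N\sqrt{\pi\beta L}}. \tag{17}$$

If $\alpha>1$, then $\sigma^2=0$ with high probability, and $K/M\to Q(u)$, where $\Psi(u)=\Psi(0)/\alpha$.

*Proof:* We first exhibit a competitive point. In case (ii), take $(\gamma^0,1)$. In case (i), take $\gamma_i=\gamma_i^0+(1-\sigma^2)/\kappa$. Its covariance differs from $\Sigma_0$ by $(1-\sigma^2)\mathcal A(\mathbf 1)/\kappa$. By Lemma 3, this difference has operator norm $o(1)$ and squared Frobenius norm $O(\eta)$. The Kullback–Leibler divergence between the two laws of $T$ is therefore $O(L\eta)=O(M)$. The negative part of their log likelihood ratio has mean at most one, so Markov's inequality gives (9) with high probability. Lemma 4 now gives the claims about global maxima.

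Consider a competitive stationary point, and put

$$g_i=\phi_i^*G\phi_i,\qquad\lambda=-\mathrm{tr}\,G/N,\qquad z_i=\phi_i^*(W-I)\phi_i,\qquad \Delta_i=y_i+g_i-z_i+\lambda.$$

With high probability, $|\mathrm{tr}(W-I)|\lesssim\sqrt{N/L}$. Apply Lemma 5 with $C=\mathcal A(c)$, where $c_i$ is the sign of $\Delta_i$, and use Lemma 3(a) to replace $\mathrm{tr}\,CD$ by $c^Ty$. Apply it again with $C=I$. The two conclusions are

$$\sum_i|\Delta_i|=o(Ms),\qquad\sum_iy_i=N\lambda+N(1-\sigma^2)+o(Ms). \tag{18}$$

If $\gamma_i^0=0$, then $y_i\ge0$, and $y_i>0$ exactly when column $i$ is active. By (3), we have $g_i\le0$ and $y_ig_i=0$ for these indices. Hence

$$y_i=(z_i-\lambda+\Delta_i)_+. \tag{19}$$

The other $k$ indices contribute at most $\sqrt k\|y\|=o(Ms)$ to $\sum_i|y_i|$. Put $\hat u=\lambda/s$ and

$$\Psi_N(u)=\frac1M\sum_{i:\gamma_i^0=0}(z_i/s-u)_+.$$

Equations (18) and (19) give

$$\Psi_N(\hat u)-\frac NM\hat u=\frac{1-\sigma^2}{\kappa s}+o(1). \tag{20}$$

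Given $\Phi$, each $z_i/s$ is a standardized chi-square variable with $\beta L$ degrees of freedom. The correlation between two of them is $|\phi_i^*\phi_j|^2$, which tends to zero in probability. By the central limit theorem, each pair converges to two independent standard normals. The variables are exchangeable and have bounded fourth moments. Chebyshev's inequality therefore shows that their empirical tail function converges pointwise to $Q$, and that $\Psi_N$ converges pointwise to $\Psi$, both in probability.

In case (i), the left side of (20) is nonincreasing in $\hat u$, and its limit $\Psi(u)-\delta u$ is continuous and strictly decreasing. Thus $\hat u\to u$. For every fixed $\theta>0$, only $o(M)$ indices have $|\Delta_i|>\theta s$. Equation (19) then gives $K/M\to Q(u)$.

In case (ii), stationarity in $\sigma^2$ gives $\hat u\ge0$ and $\hat u\sigma^2=0$. Also, $\kappa s\Psi(0)=M/(N\sqrt{\pi\beta L})$. If $\alpha<1$, then (20) gives $1-\sigma^2\le\alpha+o(1)$. Hence $\sigma^2>0$ and $\hat u=0$, and (17) follows from (19) and (20).

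If $\alpha>1$, then $\hat u=0$ would make $\sigma^2$ negative in (20). Hence $\hat u>0$ and $\sigma^2=0$. The argument for case (i) now applies with $\delta=0$ and $b=\Psi(0)/\alpha$. ∎

### 4.4. Consequences

Equation (19) explains the count. Each spurious column has a chance excess of energy $z_i$ of order $L^{-1/2}$, and SBL assigns it the part above a common level. A similar thresholding rule governs nonnegative least squares on equicorrelated designs [14]. Unmodeled noise of total energy $N$ must therefore be spread over a number of columns of order $N\sqrt L$.

*Noise variance frozen at zero.* Let $M\sim\alpha N\sqrt{\pi\beta L}$ with $\alpha>0$. The limiting active fraction is $Q(u)$, where $\Psi(u)=\Psi(0)/\alpha$. It equals one half at $\alpha=1$ and tends to one as $\alpha\to0$. The setting that keeps at most $N$ columns for one real target can thus keep nearly the whole dictionary for many targets.

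*Correct noise variance.* For $\sigma^2=1$ and $\delta>0$, we obtain $K/N\to uQ(u)/\Psi(u)$, where $\Psi(u)=\delta u$. This limit depends neither on the field nor on the growth rate of $L$. It exceeds one once $M/N$ is above approximately $3.7$, and it grows like $2\log(1/\delta)$ as $\delta\to0$.

*Learned noise variance.* By Lemma 3(a), the matrices $I$ and $\phi_i\phi_i^*$ are linearly independent, so $\sigma^2$ is identifiable throughout (8). Even so, its estimate is consistent only when $L\gg(M/N)^2$.

When $\gamma^0=0$, the flat initialization $\gamma_i=(1-\sigma^2)N/M$ in case (i) is competitive with high probability. The limit (16) then holds at any local maximum reached from it by an ascent method such as EM.

## 5. CONCLUSIONS

The guarantee of $N$ active columns is special to one real target. In general the exact worst case is (4), and for any positive noise variance it is attained at unique global maxima. On random dictionaries satisfying (8), the evidence acts as a threshold on chance correlations. This determines both the number of retained columns and the dictionary size $N\sqrt{\pi\beta L}$ at which the learned noise variance collapses. The typical count remains open for bounded $L$, and for dictionaries much larger than $N\sqrt L$.
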